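# FILTERING ON ONE RANDOM PARAMETER SUBSET: OPTIMAL AGGREGATION ERROR IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server can save detection time by judging its $n$ clients on only $k$ of the $D$ parameters. We determine how accurate one round of aggregation can then be against arbitrary malicious uploads. Suppose that the malicious fraction is at most a known $\rho$, bounded away from $1/2$, and that the subset $S$ is drawn after the uploads. We show that one filter on $S$, followed by coordinate-wise clipping, estimates the benign mean with expected squared error $O(\rho\,(D/k)\,\mathbb E\|\Sigma_S\|)$, up to an arbitrarily small stabilizer. Here $\Sigma_S$ is the benign covariance restricted to $S$. In the worst case over benign covariances with norm at most $\sigma^2$ and diagonal at most $\nu^2$, this is optimal up to constants for every $k$. The lower bound covers every rule that computes each output coordinate from that coordinate, $k$ others, and the update norms. When $r=D\nu^2/\sigma^2$ grows with $r\le n$ and $D\ge r\log 2r$, it follows that $\Theta(r\log r)$ coordinates are necessary and sufficient to match full observation up to a constant, even against one attacker. Rules that use the subset and the norms only to reweight whole updates, as CoPR does, have unbounded worst-case error for every $k<D$.

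## 1 INTRODUCTION

In each round of federated learning, a server averages updates that it cannot verify (McMahan et al., 2017). If a fraction $\rho$ of them is malicious, spectral filtering recovers the benign mean with squared error $O(\rho\|\Sigma\|)$, where $\Sigma$ is the benign covariance (Diakonikolas et al., 2017; Steinhardt et al., 2018). It does so by examining all parameters jointly. Coordinate-wise trimming is much cheaper, but its guarantee has $\operatorname{tr}\Sigma$ in place of $\|\Sigma\|$ (Allouah et al., 2023).

Subset defenses seek a compromise. CoPR (Anonymous, 2027) filters clients on a few coordinates and then averages the norm-clipped full updates. Its Proposition C.1 shows that a random subset preserves decisions with a sufficient margin. However, the required budget grows with the concentration of *every* residual, including the malicious ones, so an attacker can make the bound vacuous. This leaves open what a subset can guarantee against arbitrary uploads.

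We answer this question for the single-round aggregation error. The main difficulty is that weights fitted to $k$ coordinates must also work on the other $D-k$, where the attackers may behave differently. We build a filter whose weights change little, in total, when each observed coordinate is deleted in turn. A leave-one-out argument then transfers its accuracy to the unobserved coordinates, without a logarithmic loss.

We make three contributions.

- **We show that one random subset suffices without any concentration assumption.** Our rule knows only an upper bound, below $n/2$, on the number of attackers. With a freshly drawn subset, its expected squared error on every input is controlled by $\rho(D/k)\mathbb E\|\Sigma_S\|$. Observing a fixed fraction of the parameters therefore gives a dimension-free guarantee.
- **We determine the minimax error at every observation budget.** For $\rho$ bounded away from $1/2$, we prove a matching lower bound for all rules that read $k$ additional coordinates per output coordinate, even adaptively. The rate contains a balls-into-bins factor, because attackers can hide among benign patterns that the sample happens to overrepresent.
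- **We identify which design choices matter in the worst case.** Reweighting whole updates cannot replace the coordinate-wise step. A public subset containing at most half of the parameters is no better than coordinate-wise trimming, up to constants. For $r\le n$, ranking parameters by symmetric per-coordinate statistics does not improve on uniform sampling.

## 2 RELATED WORK

**Robust aggregation.** Our filter follows the principle that weights with small weighted covariance certify an accurate mean (Diakonikolas et al., 2017; Steinhardt et al., 2018). El Mhamdi et al. (2018) showed that distance-based selection admits attacks on a single coordinate. Their remedy, Bulyan, follows client selection with a coordinate-wise step. We use the same order of operations, but select on a subset and obtain an operator-norm guarantee.

**Subsets, chunks, and projections.** DnC (Shejwalkar & Houmansadr, 2021) applies spectral scoring to random coordinates. Like CoPR, it outputs a weighted average of whole updates. The closest guarantee to ours comes from splitting the parameters into $D/k$ chunks and filtering every chunk, which gives squared error $O(\rho\|\Sigma\|D/k)$ (Zhu et al., 2023). Choudhary et al. (2024) give an attack of this order against chunked filters with a fixed threshold. We need one filter in place of $D/k$, and our lower bound is not tied to a particular algorithm. Random-projection defenses (Lee et al., 2025; Zuo et al., 2026) mix all parameters before filtering and lie outside our observation model.

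**Stability and sampling.** Deriving generalization from leave-one-out stability is classical (Bousquet & Elisseeff, 2002). Our new ingredient is a stability bound for a spectral filter whose input entries are unbounded and adversarial. Bounds on random submatrices (Rudelson & Vershynin, 2007; Tropp, 2015) contain logarithms that reflect the maximum load in balls-into-bins experiments (Raab & Steger, 1998). We show that this load also limits every aggregation rule in our model.

## 3 PROBLEM SETUP AND THREAT MODEL

The clients upload $x_1,\dots,x_n\in\mathbb R^D$. We call $x^j=(x_{1j},\dots,x_{nj})$ the $j$th *column*. The server knows an integer $1\le f<n/2$ such that the malicious set $\mathcal A$ has at most $f$ members. Put

$$\rho=f/n,\qquad \eta=(1-2\rho)/4.$$

The remaining clients form the benign set $\mathcal B$, with mean and covariance

$$\mu=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}x_i,\qquad \Sigma=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}(x_i-\mu)(x_i-\mu)^\top .$$

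We write $\Sigma_S$ for the principal submatrix on $S$. Norms are Euclidean for vectors and spectral for matrices, and $\circ$ is the entrywise product.

The attackers know the rule and all benign uploads. They do not know the server's coins when they upload. All expectations in our guarantees are over these coins, and benign updates need not follow any distribution.

A randomized rule is **$k$-local** if it computes each output $\hat\mu_j$ from three inputs: column $j$, the norms $\|x_1\|,\dots,\|x_n\|$, and at most $k$ further columns. These columns may be chosen adaptively and may differ across $j$. The class contains CoPR with $|S|=k$, DnC with $k$ sampled coordinates in total, all coordinate-wise rules, and filtering on chunks of size $k$.

For $0<\sigma^2/D\le\nu^2\le\sigma^2$, the **risk** of a rule is the supremum of $\mathbb E\|\hat\mu-\mu\|^2$ over all uploads and malicious sets satisfying

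$$|\mathcal A|\le f,\qquad\|\Sigma\|\le\sigma^2,\qquad \max_j\Sigma_{jj}\le\nu^2. \tag{1}$$

Let $\mathcal R_k$ be the infimum of the risk over $k$-local rules. Taking $\nu=\sigma$ makes the last condition redundant.

## 4 METHOD

Our rule, Subset Filtering with Coordinate clipping (SFC), uses $f$ and an arbitrarily small stabilizer $\varepsilon_0>0$. It does not use $\sigma$ or $\nu$.

**Stage 1: Observation.** After receiving the uploads, the server draws a uniformly random set $S$ of $k$ coordinates. Anonymous (2027) suggests this timing as an extension of CoPR. For each client pair $e=\{i,l\}$ with $i<l$, write $d_e=(x_i-x_l)/n$.

**Stage 2: Filtering.** A suspicion vector $t\in\mathbb R_{\ge0}^n$ gives each pair the weight $\omega_e(t)=(1-t_i-t_l)_+$. This is the uncovered part of an edge in the linear relaxation of vertex cover. Define

$$A_S(t)=\big(\omega_e(t)\,d_{ej}\big)_{e,\;j\in S},\qquad c_j(t)=\sum_e\omega_e(t)\,d_{ej}^2,$$

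$$F_S(t)=\varepsilon_0+\|A_S(t)\|^2+\max_{j\in S}c_j(t),\qquad R(t)=\sum_i(t_i+\eta t_i^2).$$

Thus $F_S$ measures the remaining disagreement on $S$, and $R$ is the cost of suspicion. With $\beta=(1+2\eta)f$, the server computes

$$t^S=\operatorname*{arg\,min}_{t\ge0,\ R(t)<\beta}\ \frac{F_S(t)}{\beta-R(t)}. \tag{2}$$

The objective is quasiconvex and has a unique minimizer (Appendix A.1). We assume that (2) is solved exactly. Set

$$v_i(t)=(1-2t_i)_+,\qquad u(t)=\frac{v(t)}{\|v(t)\|},\qquad u^S=u(t^S),\qquad M_S=2\eta^{-4}F_S(t^S).$$

Client $i$ receives weight $(u_i^S)^2$. These weights sum to one.

**Stage 3: Clipped aggregation.** For each coordinate $j$, let $q_j$ be the median of $x^j$ and let $z^j=x^j-q_j\mathbf 1$. Let $\psi_\tau$ clip entries to $[-\tau,\tau]$. The radius $\tau_j\in(0,\infty]$ is the larger of

$$\sup\{\tau:\|u^S\circ\psi_\tau(z^j)\|^2\le4M_S\}\quad\text{and}\quad\text{the $2f$th largest }|z_i^j|. \tag{3}$$

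The output is

$$\hat\mu_j(S)=q_j+\sum_i(u_i^S)^2\,\psi_{\tau_j}(z_i^j). \tag{4}$$

A column is clipped only when its weighted spread exceeds a level learned from $S$. SFC is $k$-local, and Stage 3 takes $O(nD\log n)$ operations by sorting.

## 5 THEORETICAL ANALYSIS

Throughout, $c>0$ denotes an absolute constant and $C_\eta$ a constant bounded by a polynomial in $1/\eta$. Their values may change between occurrences. Appendices A–C contain the proofs.

### 5.1 STABILITY UNDER DELETION OF A COORDINATE

**Theorem 1 (Filter stability).** *For all uploads and every set $T$ of at least two coordinates,*

$$\sum_{j\in T}\|t^{T\setminus\{j\}}-t^T\|^2\le\frac{15f}{\eta^2}. \tag{5}$$

The constraint in (2) bounds each term by $O(f)$. The theorem bounds the whole sum at the same order, regardless of $|T|$ and of the size of the malicious entries.

### 5.2 AGGREGATION ERROR FROM ONE SUBSET

**Theorem 2 (Aggregation error).** *For $1\le k\le D$ and all uploads with $|\mathcal A|\le f<n/2$, SFC satisfies*

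$$\mathbb E\|\hat\mu-\mu\|^2\le C_\eta\,\rho\,\frac Dk\big(\mathbb E\|\Sigma_S\|+\varepsilon_0\big). \tag{6}$$

Apart from the stabilizer, this is the guarantee obtained by partitioning the parameters into $D/k$ random chunks and running an optimal spectral aggregator on each. SFC obtains it by filtering one chunk. Since $\|\Sigma_S\|\le\|\Sigma\|$, observing a fraction $p$ of the parameters gives squared error $O(\rho\|\Sigma\|/p)$ for fixed $\eta$, as $\varepsilon_0\to0$.

### 5.3 THE OPTIMAL ERROR AT EVERY BUDGET

Define

$$r=\frac{D\nu^2}{\sigma^2},\qquad m=\min\{r,n\},\qquad \chi=\frac{r\log 2m}{k},\qquad \Psi=\min\Big\{m,\ \frac Dk,\ \frac{\chi}{\log(1+\chi)}\Big\}.$$

If every coordinate has benign variance $\nu^2$ and $\|\Sigma\|=\sigma^2$, then $r$ is the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$, which is less than $n$.

**Theorem 3 (Minimax error).** *For $1\le f<n/2$, $1\le k\le D$, and $0<\sigma^2/D\le\nu^2\le\sigma^2$,*

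$$c\,\rho\sigma^2\,\Psi\ \le\ \mathcal R_k\ \le\ C_\eta\,\rho\sigma^2\,\Psi. \tag{7}$$

*SFC attains the upper bound whenever $\varepsilon_0\le\sigma^2k/D$.*

Full observation has $\Psi=1$, so $\Psi$ is the price of restricted observation. Table 1 evaluates it.

Table 1: Order of $\Psi$. The last three rows assume that $r$ is large, $r\le n$, and $D\ge r\log2r$.

| Regime | Order of $\Psi$ |
|---|---|
| No coordinate assumption ($\nu=\sigma$) | $\min\{n,\ D/k\}$ |
| $k\le r^{1-\epsilon}$, for fixed $\epsilon>0$ | $r/k$ |
| $k\asymp r$ | $\log r/\log\log r$ |
| $k\ge r\log r$ | $1$ |

Under the assumptions of the last three rows, $\Psi=O(1)$ exactly when $k=\Omega(r\log r)$. This threshold is the same for one attacker as for $n/5$ attackers.

To see why the logarithm appears, suppose that the benign columns repeat $r$ nearly orthogonal patterns equally often. A sample of $r$ columns contains some of these patterns about $\log r/\log\log r$ times. Attackers can overuse their own pattern by a comparable factor and still resemble an oversampled benign one.

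### 5.4 WHICH DESIGN CHOICES MATTER

**Proposition 4 (Reweighting, secrecy, and ranking).**

*(a) Suppose a rule reads $k<D$ columns and the norms, and then outputs $\sum_iw_ix_i$ with real weights computed from what it has read. Its risk is infinite, already for $\Sigma=0$ and $|\mathcal A|\le1$.*

*(b) Let $r\ge2$ and let $S$ be a deterministic set with $|S|\le D/2$. If each $\hat\mu_j$ depends on the uploads only through column $j$, the columns in $S$, and the norms, then the risk is at least $c\rho\sigma^2m$.*

*(c) If $r\le n$, the lower bound in (7) also holds when the rule receives the sorted entries of every column in place of the norms.*

Part (a) applies to CoPR and DnC. It is consistent with CoPR's Theorem 3, whose bound involves the clipping radius, and it shows that this radius cannot be replaced by a measure of benign spread. The rate in (b) is already attained, for fixed $\eta$, by the coordinate-wise trimmed mean (Allouah et al., 2023). Part (c) covers ranking parameters by their mean, their variance, or the gap between their mean and median.

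## 6 CONCLUSION

For a malicious fraction bounded away from one half, one filter on a fresh random subset, followed by coordinate-wise clipping, is minimax optimal among $k$-local rules up to constants. No restriction on malicious uploads is needed.

These results concern expected squared error in one round with equally weighted clients. A small error does not by itself exclude a backdoor. The constants are not optimized, and we report no experiments. Whether a simpler filter satisfies (5) remains open.

## A STABILITY OF THE FILTER

### A.1 Analysis Setup

Restrict each $d_e$ to $S$. Then

$$\|A_S(t)\|^2=\max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \sum_e\omega_e(t)^2\,d_e^\top Yd_e. \tag{8}$$

Each $\omega_e^2$ is convex and continuously differentiable on $\mathbb R^n$. Each $c_j$ is convex and nonincreasing in every variable. Hence $F_S$ is convex, and the ratio in (2) is quasiconvex.

Since $F_S\ge\varepsilon_0$, the ratio diverges as $R(t)\uparrow\beta$. It therefore attains a minimum $\gamma_S>0$, and

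$$F_S(t)+\gamma_SR(t)\ge\gamma_S\beta\qquad\text{for all }t\ge0, \tag{9}$$

with equality exactly at the minimizers of (2). The left side is strictly convex, so the minimizer is unique.

Call $t$ *admissible* if $t\in[0,1]^n$ and $\sum_it_i\le\beta$. Lowering an entry greater than one to one leaves every $\omega_e$ unchanged and decreases $R$. Hence $t^S$ is admissible.

The vector $t^*=\mathbf 1_{\mathcal A}$ is also admissible, and $\beta-R(t^*)\ge\eta f$. Its pair weights equal one on benign pairs and zero elsewhere. Therefore $A_S(t^*)^\top A_S(t^*)=(|\mathcal B|/n)^2\Sigma_S$ and $c_j(t^*)\le\Sigma_{jj}$, which gives

$$F_S(t^*)\le\varepsilon_0+2\|\Sigma_S\|,\qquad F_S(t^S)\le\gamma_S\beta\le\frac3\eta\big(\varepsilon_0+\|\Sigma_S\|\big). \tag{10}$$

### A.2 Proof of Theorem 1

Restrict each $d_e$ to $T$, and write

$$t=t^T,\quad \gamma=\gamma_T,\quad \omega_e=\omega_e(t),\quad A=A_T(t),\quad a=\|A\|,\quad c_*=\max_{j\in T}c_j(t).$$

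**Optimality conditions.** By (9), $t$ minimizes $F_T+\gamma R$ over $t\ge0$. The subdifferential rules for sums and maxima provide

- a maximizer $Y$ in (8), which satisfies $A^\top AY=a^2Y$;
- a probability vector $(\alpha_j)_{j\in T}$ supported on the indices with $c_j(t)=c_*$;
- vectors $g_j\ge0$ with $-g_j\in\partial c_j(t)$,

with the following property. Put

$$\pi_e=\omega_e\,d_e^\top Yd_e\ge0,\qquad (g_0)_i=2\sum_{e\ni i}\pi_e,\qquad G=g_0+\sum_{j\in T}\alpha_jg_j.$$

Then $G\le\gamma\nabla R(t)$ entrywise, with equality wherever $t_i>0$.

We have $\partial_iR(t)\le2$ and $\langle\nabla R(t),t\rangle\le2\beta$. Together with $F_T(t)\le\gamma\beta$, these imply

$$(g_0)_i\le2\gamma,\qquad \sum_{j\in T}\alpha_j\langle g_j,t\rangle\le2\gamma\beta,\qquad a^2+c_*\le\gamma\beta. \tag{11}$$

Fix $j\in T$. Let $t'=t^{T\setminus\{j\}}$, $\delta=t'-t$, and $\omega_e'=\omega_e(t')$. Since $F_{T\setminus\{j\}}\le F_T$, we have $\gamma_{T\setminus\{j\}}\le\gamma$. Hence

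$$F_{T\setminus\{j\}}(t')+\gamma R(t')\le\gamma\beta=F_T(t)+\gamma R(t). \tag{12}$$

We now bound the terms on the left from below.

**Suspicion cost.** The optimality condition and $t'\ge0$ give

$$\gamma R(t')\ge\gamma R(t)+\langle G,\delta\rangle+\gamma\eta\|\delta\|^2. \tag{13}$$

**Column term.** Use the subgradient inequalities and $-\langle g_j,\delta\rangle\le\langle g_j,t\rangle$ to obtain

$$\max_{h\in T\setminus\{j\}}c_h(t')\ge\sum_{h\in T\setminus\{j\}}\alpha_hc_h(t')\ge c_*-\sum_{h\in T}\alpha_h\langle g_h,\delta\rangle-\alpha_j\big(c_*+\langle g_j,t\rangle\big). \tag{14}$$

**Spectral term.** Let $B$ be $A_T(t')$ with column $j$ set to zero, so that $\|B\|=\|A_{T\setminus\{j\}}(t')\|$. Since $\operatorname{tr}((B-A)Y(B-A)^\top)\ge0$,

$$\|B\|^2\ge\operatorname{tr}(BYB^\top)\ge2\langle AY,B\rangle-a^2,$$

where

$$\langle AY,B\rangle=\sum_e\omega_e'\pi_e-\sum_e\omega_e'\omega_e(Yd_e)_jd_{ej}.$$

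If $\pi_e>0$ for $e=\{i,l\}$, then $\omega_e=1-t_i-t_l$, and so $\omega'_e\ge\omega_e-\delta_i-\delta_l$. The first sum is therefore at least $a^2-\frac12\langle g_0,\delta\rangle$.

Replacing $\omega'_e$ by $\omega_e$ in the second sum gives $(A^\top AY)_{jj}=a^2Y_{jj}$. To bound the change, use $(Yd_e)_j^2\le Y_{jj}\,d_e^\top Yd_e$ and Cauchy–Schwarz:

$$\Big|\sum_e(\omega'_e-\omega_e)\omega_e(Yd_e)_jd_{ej}\Big|\le\sqrt{Y_{jj}\,c_j(t)}\,\Big(\sum_e\pi_e(\omega_e'-\omega_e)^2\Big)^{1/2}.$$

Since $(\omega_e'-\omega_e)^2\le2\delta_i^2+2\delta_l^2$, the last sum is at most $\sum_i(g_0)_i\delta_i^2\le2\gamma\|\delta\|^2$. Consequently,

$$\|B\|^2\ge a^2-\langle g_0,\delta\rangle-2a^2Y_{jj}-2\|\delta\|\sqrt{2\gamma c_*Y_{jj}}. \tag{15}$$

**Summation.** Insert (13)–(15) into (12). The inner products with $\delta$ cancel. Using

$$2\|\delta\|\sqrt{2\gamma c_*Y_{jj}}\le\frac{\gamma\eta}2\|\delta\|^2+\frac{4c_*}{\eta}Y_{jj},$$

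we obtain

$$\frac{\gamma\eta}2\|t^{T\setminus\{j\}}-t\|^2\le\alpha_j\big(c_*+\langle g_j,t\rangle\big)+\Big(2a^2+\frac{4c_*}\eta\Big)Y_{jj}.$$

Both $(\alpha_j)$ and $(Y_{jj})$ sum to one. By (11) and $\eta\le1/4$, the right sides sum to at most $(3+4/\eta)\gamma\beta\le5\gamma\beta/\eta$. Since $\beta\le3f/2$, this proves (5). □

## B AGGREGATION ERROR FROM ONE SUBSET

### B.1 Weighted Spread around the Median

An admissible $t$ has average $\bar t\le(1+2\eta)\rho\le\frac12-\eta$. The average $\bar v$ of $v(t)$ is therefore at least $2\eta$, and $\|v(t)\|\ge2\eta\sqrt n$. Recall that $\big\|v/\|v\|-v'/\|v'\|\big\|\le2\|v-v'\|/\|v\|$ for nonzero vectors. For admissible $t,t'$ it follows that

$$u_i(t)^2\le\frac1{4\eta^2n},\qquad \|u(t)-u(t')\|\le\frac{2\|t-t'\|}{\eta\sqrt n}\le C_\eta\sqrt\rho. \tag{16}$$

The last step uses $\|t-t'\|^2\le2\beta$. For any $u,u',z\in\mathbb R^n$, Cauchy–Schwarz also gives

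$$\Big|\sum_i(u_i^2-u_i'^2)z_i\Big|\le\|u-u'\|\big(\|u\circ z\|+\|u'\circ z\|\big). \tag{17}$$

**Lemma B.1.** *Let $t$ be admissible, let $y\in\mathbb R^n$ have median $q$, and put $\mathcal E=n^{-2}\sum_{i<l}\omega_{il}(t)^2(y_i-y_l)^2$. Then*

$$\|u(t)\circ(y-q\mathbf 1)\|^2\le2\eta^{-4}\mathcal E.$$

*Proof.* Write $v=v(t)$, and extend the formula for $\omega_{il}$ to $i=l$. The definitions imply

$$\sqrt{v_iv_l}\le\omega_{il}\le\max\{v_i,v_l\}.$$

Let $\bar y$ be the $v$-weighted mean of $y$, and let $W=n^{-1}\sum_iv_i(y_i-\bar y)^2$. Then

$$\bar vW=n^{-2}\sum_{i<l}v_iv_l(y_i-y_l)^2\le\mathcal E.$$

Because $q$ is a median, there is a set $H$ of at least $n/2$ indices with $|y_i-\bar y|\ge|q-\bar y|$. Draw $I$ uniformly from $H$. Independently, draw $L$ with $\Pr(L=l)=2/n-\mathbf 1_H(l)/|H|$. The two laws average to the uniform law, so $\mathbb E\,\omega_{IL}\ge1-2\bar t\ge2\eta$.

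Treating the cases $v_I\ge v_L$ and $v_I<v_L$ separately gives

$$\omega_{IL}|q-\bar y|\le\omega_{IL}|y_I-y_L|+v_I|y_I-\bar y|+v_L|y_L-\bar y|.$$

Each ordered pair has probability at most $4/n^2$, so the first term on the right has expectation at most $\sqrt{8\mathcal E}$. The other two have total expectation $\frac2n\sum_iv_i|y_i-\bar y|\le2\sqrt{\bar vW}\le2\sqrt{\mathcal E}$. Thus $|q-\bar y|\le5\sqrt{\mathcal E}/(2\eta)$, and

$$\frac1n\sum_iv_i(y_i-q)^2=W+\bar v(q-\bar y)^2\le\frac{7\mathcal E}{\eta^2}.$$

The claim follows from $u_i(t)^2\le v_i/(4\eta^2n)$. □

If $y_i=\langle x_i,\xi\rangle$ for a unit vector $\xi$ supported on $S$, then $\mathcal E=\|A_S(t)\xi\|^2\le F_S(t)$. In particular,

$$\|u^S\circ z^j\|^2\le M_S\qquad\text{for }j\in S. \tag{18}$$

### B.2 Observed and Deleted Coordinates

**Lemma B.2.** *Let $T$ be a nonempty coordinate set and $\lambda=\varepsilon_0+\|\Sigma_T\|$. Then*

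$$\sum_{j\in T}(\hat\mu_j(T)-\mu_j)^2\le C_\eta\rho\lambda. \tag{19}$$

*If $|T|\ge2$, then also*

$$\sum_{j\in T}\big(\hat\mu_j(T\setminus\{j\})-\mu_j\big)^2\le C_\eta\rho\lambda. \tag{20}$$

*Proof.* Write $u=u^T$ and $u^*=u(t^*)=\mathbf 1_{\mathcal B}/\sqrt{|\mathcal B|}$.

**Observed coordinates.** By (18), no column in $T$ is clipped when $T$ is observed. Fix a unit vector $\xi$ supported on $T$. Let $z_i$ be $\langle x_i,\xi\rangle$ minus the median of these values. Then

$$\langle\hat\mu(T)-\mu,\xi\rangle=\sum_i\big(u_i^2-(u_i^*)^2\big)z_i.$$

Lemma B.1 and (10) bound both $\|u\circ z\|^2$ and $\|u^*\circ z\|^2$ by $C_\eta\lambda$. By (16) and (17), the sum is at most $C_\eta\sqrt{\rho\lambda}$. Maximizing over $\xi$ proves (19).

**Spread after clipping.** For $j\in T$, write $u^{(j)}=u^{T\setminus\{j\}}$ and $M_j=M_{T\setminus\{j\}}$. Let $\tau_j$ be the radius used on column $j$ when $T\setminus\{j\}$ is observed, and put $\tilde z^j=\psi_{\tau_j}(z^j)$. We claim that

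$$M_j,\quad \|u\circ z^j\|^2,\quad \|u^*\circ z^j\|^2,\quad \|u^{(j)}\circ\tilde z^j\|^2\quad\text{are all at most }C_\eta\lambda. \tag{21}$$

The first three bounds follow from (10) and Lemma B.1. If $\tau_j$ is the first value in (3), the fourth quantity is at most $4M_j$.

Otherwise, at least $f$ benign entries satisfy $|z_i^j|\ge\tau_j$. The clipped malicious entries then have squared sum at most $f\tau_j^2\le\sum_{i\in\mathcal B}(z_i^j)^2$. By (16), $\|u^{(j)}\circ\tilde z^j\|^2\le\|u^*\circ z^j\|^2/(2\eta^2)$. This proves (21).

**One deleted coordinate.** At most $2f$ entries of a column are clipped. Hence

$$\Big|\sum_i(u_i^*)^2(z_i^j-\tilde z_i^j)\Big|\le\sqrt{2f/|\mathcal B|}\ \|u^*\circ z^j\|.$$

Applying (17) to $u^{(j)},u^*,\tilde z^j$, and then (16) and (21), gives

$$|\hat\mu_j(T\setminus\{j\})-\mu_j|\le C_\eta\sqrt{\rho\lambda}. \tag{22}$$

**All other deleted coordinates.** Order $T$ so that $M_j$ is nondecreasing. We use (22) for the first coordinate only. Put $\delta_j=\|u^{(j)}-u\|$. Theorem 1 and (16) imply

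$$\sum_{j\in T}\delta_j^2\le60\rho/\eta^4. \tag{23}$$

Let $j$ have immediate predecessor $h$ in the order, and put $\Delta=\|u^{(j)}-u^{(h)}\|\le\delta_j+\delta_h$. Column $j$ belongs to $T\setminus\{h\}$, so (18) gives

$$\|u^{(h)}\circ z^j\|^2\le M_h\le M_j.$$

For every $s>0$, the triangle inequality now yields $\|u^{(j)}\circ\psi_s(z^j)\|\le\sqrt{M_j}+s\Delta$. By (3), $\tau_j\ge\sqrt{M_j}/\Delta$, where the right side is infinite if $\Delta=0$.

We pass from the clipped estimate to $\hat\mu_j(T)$ in three steps:

$$\Big|\sum_i\big((u_i^{(j)})^2-(u_i^{(h)})^2\big)\tilde z_i^j\Big|\le C_\eta\Delta\sqrt\lambda,$$

$$\Big|\sum_i(u_i^{(h)})^2(\tilde z_i^j-z_i^j)\Big|\le\frac{M_j}{\tau_j}\le\Delta\sqrt{M_j},$$

$$\Big|\sum_i\big((u_i^{(h)})^2-u_i^2\big)z_i^j\Big|\le C_\eta\delta_h\sqrt\lambda.$$

The first and third use (17) and (21). The second uses $(|z|-\tau)_+\le z^2/\tau$. Adding them gives

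$$|\hat\mu_j(T\setminus\{j\})-\hat\mu_j(T)|\le C_\eta(\delta_j+\delta_h)\sqrt\lambda.$$

Each index is a predecessor at most once. Squaring, summing, and applying (23), (19), and (22) proves (20). □

### B.3 Proof of Theorem 2

Equation (19) bounds the error on $S$, which settles the case $k=D$. For $k<D$, add a uniformly random $j\notin S$ and call the resulting set $T$. Then $T$ is a uniform $(k+1)$-set, and $j$ is uniform in $T$. By (20),

$$\begin{aligned}\mathbb E\sum_{j\notin S}(\hat\mu_j(S)-\mu_j)^2&=\frac{D-k}{k+1}\,\mathbb E\sum_{j\in T}\big(\hat\mu_j(T\setminus\{j\})-\mu_j\big)^2\\&\le C_\eta\rho\,\frac Dk\big(\varepsilon_0+\mathbb E\|\Sigma_T\|\big).\end{aligned}$$

Finally, $\|\Sigma_T\|\le\|\Sigma_S\|+\Sigma_{jj}$ and $\mathbb E\Sigma_{jj}=\operatorname{tr}\Sigma/D\le\mathbb E\|\Sigma_S\|$. This proves (6). □

## C MINIMAX ERROR UNDER RESTRICTED OBSERVATION

### C.1 Proof of the Upper Bound in Theorem 3

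By Theorem 2 and $\Psi\ge1$, it suffices to show that $(D/k)\mathbb E\|\Sigma_S\|\le3\sigma^2\Psi$. The term $D/k$ follows from $\|\Sigma_S\|\le\sigma^2$. The term $m$ follows from

$$\frac Dk\,\mathbb E\operatorname{tr}\Sigma_S=\operatorname{tr}\Sigma\le\min\{D\nu^2,n\sigma^2\}=m\sigma^2.$$

For the remaining term we use two published facts.

1. The expectation of a convex function of a matrix sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963; Gross & Nesme, 2010).
2. Let $X_1,\dots,X_k$ be independent positive semidefinite matrices with $\|X_i\|\le L$, and let $Q\succeq\sum_i\mathbb EX_i$ be nonzero. For every $s>0$, Theorem 7.2.1 of Tropp (2015) gives
$$\mathbb E\Big\|\sum_iX_i\Big\|\le\frac{e^s-1}s\|Q\|+\frac Ls\log\frac{2\operatorname{tr}Q}{\|Q\|}.$$

Let $y_j$ be the centered benign part of column $j$, divided by $\sqrt{|\mathcal B|}$. Then $\|y_j\|^2\le\nu^2$ and $\|\Sigma_S\|=\|\sum_{j\in S}y_jy_j^\top\|$. The expected sum has norm at most $k\nu^2/r$ and trace at most $k\nu^2$.

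Obtain $Q$ from the expected sum by raising one largest eigenvalue to $k\nu^2/r$. Then $\operatorname{tr}Q/\|Q\|\le\min\{r+1,n\}\le2m$. With $s=\log(1+\chi)$,

$$\mathbb E\|\Sigma_S\|\le\frac{\nu^2(\log2m+\log4m)}{\log(1+\chi)}\le3\sigma^2\,\frac kD\cdot\frac{\chi}{\log(1+\chi)}.\qquad\square$$

### C.2 Proof of the Lower Bound in Theorem 3

**Column patterns.** There is an absolute $C_0\ge1$ such that, for every even $2\le f\le n/2$, some simple $f$-regular graph on $n$ vertices has all nontrivial eigenvalues at most $\sqrt{C_0f}$ in absolute value (Cook et al., 2018; Tikhomirov & Youssef, 2019). We use its adjacency matrix, or the identity when $f=1$. For odd $f\ge3$, replace $f$ by $f-1$, which loses at most a factor of two.

In each case we obtain vectors $b_1,\dots,b_n\in\{0,1\}^n$, each with $f$ ones, such that

$$\Big\|\sum_h(b_h-\rho\mathbf 1)(b_h-\rho\mathbf 1)^\top\Big\|\le C_0f.$$

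Set $a=\nu/\sqrt{6C_0\rho}$ and $g=\lfloor\sigma^2/\nu^2\rfloor$, so that $D/(2r)\le g\le D/r$.

Suppose that every column is zero or of the form $ab_h$, with each index $h$ used at most $3g$ times. The covariance of all $n$ uploads then has norm at most $\sigma^2/2$ and diagonal at most $\nu^2/6$. Restricting to more than half of the clients multiplies these bounds by less than two. Thus the covariance conditions in (1) hold strictly for any such benign set. Additional columns that vanish on the benign set do not affect this.

**The case $\Psi\le128$.** Use $g$ columns equal to $ab_1$ and set the others to zero. If everyone is benign, the mean of each nonzero column is $\rho a$. If the support of $b_1$ is malicious, the benign mean is zero. The uploads are the same in both cases, so the risk is at least $g\rho^2a^2/4\ge c\rho\sigma^2\Psi$.

**The hard distributions.** Now let $\Psi>128$. Then $m>128$ and $k<D/128$. Define

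$$J=\lfloor m/4\rfloor,\qquad \theta=\lfloor\Psi/16\rfloor,\qquad G=\theta g,\qquad \ell=Gk/D.$$

We have $\theta\le J$, $Jg\le D/4$, and $\sqrt{2m}\le m/8\le J$. The definition of $\Psi$ and the inequality $\chi/\log(1+\chi)\le1+\chi$ also give

$$\ell\le\frac g{16},\qquad \ell\le\frac{\theta k}{r}\le\frac{\log2m}{16\log(1+\chi)},\qquad 2\theta\le1+\chi. \tag{24}$$

We define $J+1$ distributions over instances.

- Under $\mathbb P_0$, each label $h\in\{1,\dots,J\}$ is given to $g$ coordinates, and all clients are benign.
- Under $\mathbb P_h$, label $h$ is given to $G$ coordinates and every other label to $g$ coordinates. The support of $b_h$ is malicious.

In both cases, one more coordinate is called *balancing*, the rest are *blank*, and the arrangement is uniformly random. A coordinate labeled $h$ has column $ab_h$, and a blank coordinate has column zero.

Client $i$ has balancing entry $\sqrt{L^2-s_i}$, where $s_i$ is the squared norm of its other entries. All update norms then equal $L$ and reveal nothing. The spread of the balancing column tends to zero as $L\to\infty$, and there are finitely many arrangements. For one sufficiently large $L$, every instance therefore satisfies (1).

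**What one output coordinate can learn.** Fix a $k$-local rule, a coordinate $j$, and a label $h$. Let $Z_{jh}$ be the event that $j$ has label $h$. Condition on $Z_{jh}$, on the rule's coins, and on the positions of all other labels. Given $Z_{jh}$, the coins and these positions have the same law under $\mathbb P_0$ and $\mathbb P_h$.

There remain $U=D-(J-1)g-1\ge3D/4$ unrevealed coordinates. By adding unused reads, we may assume that the computation of $\hat\mu_j$ reads exactly $k$ of them.

Write $(y)_N=y(y-1)\cdots(y-N+1)$. A specified sequence of answers with $N$ labels $h$ and $k-N$ blanks has probability

$$\frac{(G-1)_N\,(U-G)_{k-N}}{(U)_k}\ \text{ under }\mathbb P_h,\qquad \frac{(g-1)_N\,(U-g)_{k-N}}{(U)_k}\ \text{ under }\mathbb P_0.$$

This holds for adaptive reads, because the unread positions remain exchangeable. If $N\le g/2$, the first probability is at most $(2\theta)^N$ times the second.

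Call a sequence *typical* if it avoids the balancing coordinate and has $N\le4\ell$. Under $\mathbb P_h$, we have $\mathbb EN\le kG/U\le2\ell$, and the balancing coordinate is read with probability $k/U\le1/4$. By Markov's inequality, typical sequences have total probability at least $1/4$.

By (24), a typical sequence has $N\le g/2$. If $N\ge1$, then (24) also gives

$$\theta(2\theta)^N\le(2\theta)^{2N}\le(1+\chi)^{8\ell}\le\sqrt{2m}\le J.$$

For $N=0$, the bound $\theta(2\theta)^N\le J$ is immediate. Each typical sequence is therefore at most $J/\theta$ times as likely under $\mathbb P_h$ as under $\mathbb P_0$, and it produces the same output under both.

Let $E_j=\{\hat\mu_j<\rho a/2\}$. Averaging over the coins and the other labels yields

$$\frac J\theta\,\mathbb P_0(E_j\mid Z_{jh})+\mathbb P_h(E_j^c\mid Z_{jh})\ge\frac14. \tag{25}$$

**From coordinates to risk.** On $Z_{jh}$, the target $\mu_j$ equals $\rho a$ under $\mathbb P_0$ and zero under $\mathbb P_h$. Each event in (25) thus costs at least $\rho^2a^2/4$ in squared error. Moreover, $\mathbb P_0(Z_{jh})=g/D$ and $\mathbb P_h(Z_{jh})=G/D$.

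Add the expected loss under $\mathbb P_0$ to the average expected loss under $\mathbb P_1,\dots,\mathbb P_J$. The risk $\mathcal R$ of the rule satisfies

$$2\mathcal R\ge\frac{\rho^2a^2}4\sum_{j=1}^D\sum_{h=1}^J\frac{G}{JD}\Big[\frac J\theta\,\mathbb P_0(E_j\mid Z_{jh})+\mathbb P_h(E_j^c\mid Z_{jh})\Big]\ge\frac{\rho^2a^2G}{16}.$$

Since $g\nu^2\ge\sigma^2/2$ and $\theta\ge\Psi/32$, we conclude that $\mathcal R\ge c\rho\sigma^2\Psi$. □

### C.3 Proof of Proposition 4

**(a)** Run the rule with all norms equal to $L$, answering every read with a zero column. Some coordinate $j$ stays unread with probability at least $1-k/D$.

Consider $n+1$ instances. In instance $0$, every client uploads $Le_j$. In instance $i$, client $i$ is malicious and uploads $-Le_j$ instead. All of them have $\Sigma=0$ and $\mu=Le_j$. When $j$ stays unread, the rule chooses the same weights in all of them.

With $W=\sum_iw_i$, the errors are $L|W-1|$ and $L|W-1-2w_i|$. If all are at most $\epsilon L$, then $|w_i|\le\epsilon$ and $1-\epsilon\le W\le n\epsilon$, so $\epsilon\ge1/(n+1)$. Some instance therefore has expected squared error at least $(1-k/D)L^2/(n+1)^3$. Letting $L\to\infty$ proves (a).

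**(b)** Set the columns in $S$ to zero. On the other $D'\ge D/2$ coordinates, the rule reads no further columns and is in particular $1$-local. Apply Theorem 3 in dimension $D'$ with $k=1$, $r'=D'\nu^2/\sigma^2\ge r/2\ge1$, and $m'=\min\{r',n\}$.

The function $y/\log(1+y)$ is increasing, $\chi'\ge m'\log2m'$, and $1+m'\log 2m'\le(2m')^2$. Together with $D'\ge m'$, these give $\Psi'\ge m'/2\ge m/4$.

**(c)** The case $\Psi\le128$ in Appendix C.2 allows any side information. In the other case, omit the balancing coordinate. Fix a map $\phi:\{1,\dots,D\}\to\{1,\dots,n\}$ that takes each value at most $\lceil D/n\rceil$ times, and give a blank coordinate $j$ the column $ab_{\phi(j)}$.

Since $r\le n$, we have $\lceil D/n\rceil\le2g$. Apart from columns that vanish on the benign set, each index is thus used at most $3g$ times, and (1) still holds.

Every column now has the same sorted entries, so the side information is constant. Tell the rule the label or blank status of each coordinate it reads, which determines that column. There is one more blank than before under each distribution, and the likelihood-ratio bound $(2\theta)^N$ is unchanged. Equation (25) and the risk bound follow as before. □
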